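\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cond}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tod}{\overset{d}{\to}}
\newcommand{\topr}{\overset{\p}{\to}}

\title{A short proof of block bootstrap consistency for differentially private stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent The multiplier block bootstrap of Dette and Graw turns a single run of Stochastic Gradient Descent (SGD) under Local Differential Privacy (LDP) into confidence intervals.
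Its consistency was derived from a long second moment calculation for the linearized algorithm.
We give a short, self-contained proof that treats the nonlinear algorithm directly.
Each block sum of iterates telescopes to a martingale and a small remainder.
The unconditional martingale central limit theorem, applied to one bootstrap replicate and to the difference of two, then gives the conditional limit.
The proof uses fewer assumptions and allows unbounded multipliers.
For gradients of low smoothness the original statement lacks an upper bound on the block length.
We find this bound and show that it is necessary, so the proof covers all parameter values for which that statement is true.
\end{abstract}

\section{Introduction}

An estimate computed from sensitive data should come with a measure of its uncertainty, and this measure should not reveal more about the data than the estimate does.
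Consider {\it Stochastic Gradient Descent} (SGD) under {\it Local Differential Privacy} (LDP), where every gradient is randomized before it is released.
By the work of \citet{ruppert} and \citet{PJ}, the average of the iterates is asymptotically normal with a covariance matrix $G^{-1}SG^{-1}$, which is unknown in practice.
The online bootstrap of \citet{fang} avoids estimating this matrix, but it queries each observation many times.
\citet{DG} instead cut the path of the iterates into blocks and attach a random multiplier to each block.
This is post processing and costs no privacy \citep{DR}.
Their main result, Theorem~3.2, states that this bootstrap is consistent.
\smallskip\\
The original proof begins with linear gradients, for which the recursion is solved in terms of products of matrices.
The mean square of an approximation error is expanded into multiple sums of these products, whose limits are computed and found to cancel.
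A conditional Berry--Esseen bound handles the leading term.
This takes eight lemmas, after which the nonlinear case is reduced to the linear one by referring to the proof of \citet{PJ}.
We know of no other proof in this generality.
\smallskip\\
The closest related results concern batch means estimators of $G^{-1}SG^{-1}$ \citep{chen,zhu}.
The conditional covariance matrix of the bootstrap is essentially the estimator with equal batch sizes of \citet{singh}.
These authors prove its consistency for the same block lengths as \citet{DG}, assuming a strongly convex objective with a Lipschitz gradient and a quadratic linearization error.
\citet{jiang} use stopping times and eighth moments to dispense with global convexity for increasing batch sizes, and \citet{samsonov} study a multiplier block bootstrap for linear stochastic approximation with Markovian noise.

\medskip
\noindent\textbf{Our Contribution: }
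We prove the theorem of \citet{DG} without solving the recursion, without a separate linear case, and without showing that a covariance estimator is consistent.
Two observations make this possible.
First, the recursion telescopes on each block after division by the learning rate, and the multipliers make the remainders of different blocks orthogonal.
The triangle inequality within a block is therefore accurate enough.
Second, the normalized difference of two bootstrap replicates is again a bootstrap replicate, with another multiplier distribution.
An unconditional limit theorem for all multiplier distributions thus implies the conditional one.
We use only textbook results, mainly supermartingale convergence and the martingale central limit theorem.
In particular, we use no result of \citet{DG} or \citet{PJ}.
The argument also exposes a condition that is missing from the original statement, and an example shows that this condition is necessary.

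The tools themselves are known.
Division by the learning rate followed by summation by parts is a standard way to study the full average of the iterates \citep[see][]{pelletier,BM,godichon}.
Our moment bound follows the pattern of \citet{RS}, \citet{chung} and \citet{PJ}.
The use of two replicates goes back to \citet{hoeffding}; see \citet{DF} for a version with characteristic functions and \citet{BK} for the bootstrap.
What we add is their combination at the level of blocks and the sharp upper bound on the block length.

\medskip
\noindent{\bf Notations:}
We write $\norm{\cdot}$ for the Euclidean norm and its operator norm, $\I_A$ for the indicator of $A$, and $\tod$ and $\topr$ for convergence in distribution and in probability.
The constant $C$ may change from line to line and never depends on an iteration index or on $n$.

\section{Preliminaries and Background}

{\bf Locally Differentially Private SGD (LDP-SGD).}
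Let $L:\R^d\to\R$ be convex and differentiable, with minimizer $\theta_\star$ and gradient $R=\nabla L$.
We use convexity only through the fact that it makes $R$ continuous.
In step $i$, a privacy mechanism $\mathcal A$ releases a randomized version of a noisy gradient $g(X_i,\theta_{i-1})$.
Starting from a fixed $\theta_0$, one computes
\begin{equation}\label{sgd}
\theta_i=\theta_{i-1}-\eta_i\,\mathcal A\big(g(X_i,\theta_{i-1})\big)
=\theta_{i-1}-\eta_i\big(R(\theta_{i-1})+\xi_i\big),
\qquad \bar\theta_n=\frac1n\sum_{i=1}^n\theta_i .
\end{equation}
Here $\eta_i=ci^{-\gamma}$ with $c>0$ and $\gamma\in(1/2,1)$, and $\xi_i$ is the sum of the sampling error and the privacy noise.
The mechanism enters the analysis only through $\xi_i$.

\medskip
\noindent{\bf Block Bootstrap.}
Choose a block length $l=l(n)$ and put $m=\lfloor n/l\rfloor$.
By {\it multipliers} we mean independent, identically distributed real random variables $\epsilon_1,\epsilon_2,\ldots$ with mean $0$ and variance $1$ that are independent of the iterates.
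A bootstrap replicate is
\begin{equation}\label{boot}
\bar\theta^\star=\frac1{ml}\sum_{j=1}^m\epsilon_j\sum_{i=(j-1)l+1}^{jl}(\theta_i-\bar\theta_n).
\end{equation}
As usual, conditional distributions converge weakly {\it in probability} if every subsequence has a further subsequence along which they converge weakly almost surely.

\medskip
\noindent{\bf Martingale Central Limit Theorem.}
For each $n$, let $Y_{n,1},\ldots,Y_{n,N(n)}$ be real, square integrable martingale differences with respect to a filtration $\{\mathcal G_i\}_{i\ge0}$, and let $\sigma^2$ be a constant. Then
\begin{equation}\label{mclt}
\sum_i\E[Y_{n,i}^2|\mathcal G_{i-1}]\topr\sigma^2
\quad\text{and}\quad
\sum_i\E[Y_{n,i}^4|\mathcal G_{i-1}]\topr0
\qquad\text{imply}\qquad
\sum_iY_{n,i}\tod N(0,\sigma^2).
\end{equation}
This is Corollary~3.1 of \citet{HH}, with Lyapunov's condition in place of Lindeberg's.

\section{Consistency of the Multiplier Block Bootstrap for LDP-SGD}\label{main}

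The assumptions are collected in Appendix~\ref{sec:ass}.
They involve the asymptotic covariance matrix $S$ of the errors $\xi_i$, and a matrix $G$ and an exponent $\lambda\in(0,1]$ such that $R(\theta_\star+x)=Gx+O(\norm{x}^{1+\lambda})$ as $x\to0$. Put
\[
\kappa=\min\{1,\gamma(1+\lambda)\}.
\]

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that
\begin{equation}\label{window}
n^\gamma/l\to0,\qquad l/n^\kappa\to0 .
\end{equation}
Then, for any multipliers and conditionally on $\theta_1,\ldots,\theta_n$,
\[
\sqrt n\,\bar\theta^\star\tod N(0,\Sigma)\quad\text{in probability},\qquad\Sigma=G^{-1}SG^{-1}.
\]
\end{thm}

\citet{DG} require $l,m\to\infty$ and $m^\gamma l^{\gamma-1}\to0$.
Since $m^\gamma l^{\gamma-1}=(ml)^\gamma/l$, this is equivalent to \eqref{window} whenever $\gamma(1+\lambda)\ge1$, and so for every $\gamma$ in the usual case $\lambda=1$.
Their statement also admits $\gamma(1+\lambda)<1$, but their proof does not.
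Its last step is taken from \citet{PJ}, who assume $\sum_i\eta_i^{(1+\lambda)/2}i^{-1/2}<\infty$, that is, $\gamma(1+\lambda)>1$.
The next result shows that the statement fails for every admitted choice of $\gamma$, $\lambda$ and $l$ that Theorem~\ref{thm:main} leaves out.

\begin{thm}\label{thm:sharp}
Let $\gamma(1+\lambda)<1$, $m\to\infty$ and $\limsup_n l/n^\kappa>0$.
Then there is a one-dimensional LDP-SGD that satisfies Assumption~\ref{ass}, and also Assumptions A.1 and A.2 of \citet{DG}, for which the conclusion of Theorem~\ref{thm:main} is false with multipliers uniform on $\{-1,1\}$.
\end{thm}

\begin{rem} ~\\
(a) Each condition in \eqref{window} compares one error with the size $\sqrt l$ of the noise in a block.
In a typical block, telescoping leaves boundary terms of order $n^{\gamma/2}$, and the remaining terms, which include the nonlinear part of $R$, are of order at most $ln^{-\kappa/2}$.
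For the related effect of nonlinearity on the normal approximation of $\bar\theta_n$, see \citet{ZX}.\\
(b) The multipliers need not be bounded, so Gaussian multipliers are allowed.
We also do not need the condition $\log(l)/m\to0$, which enters the original proof through Lemma~C.4 of \citet{DG}.\\
(c) The whole proof of Theorem~\ref{thm:main} is in Appendices~\ref{sec:proof} and~\ref{sec:lemmas}.
Appendix~\ref{sec:sharp} contains only counterexamples.
The procedure itself is unchanged, and we refer to \citet{DG} for simulations.
\end{rem}

\begin{thebibliography}{99}
\small

\bibitem[Bach and Moulines(2011)]{BM}
F.~Bach and E.~Moulines.
Non-asymptotic analysis of stochastic approximation algorithms for machine learning.
\emph{Advances in Neural Information Processing Systems} 24, 451--459, 2011.

\bibitem[B\"ucher and Kojadinovic(2019)]{BK}
A.~B\"ucher and I.~Kojadinovic.
A note on conditional versus joint unconditional weak convergence in bootstrap consistency results.
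\emph{J. Theoret. Probab.} 32, 1145--1165, 2019.

\bibitem[Chen et~al.(2020)]{chen}
X.~Chen, J.~D. Lee, X.~T. Tong and Y.~Zhang.
Statistical inference for model parameters in stochastic gradient descent.
\emph{Ann. Statist.} 48, 251--273, 2020.

\bibitem[Chung(1954)]{chung}
K.~L. Chung.
On a stochastic approximation method.
\emph{Ann. Math. Statist.} 25, 463--483, 1954.

\bibitem[Dette and Graw(2024)]{DG}
H.~Dette and C.~Graw.
Uncertainty quantification by block bootstrap for differentially private stochastic gradient descent.
arXiv:2405.12553, 2024.

\bibitem[Diaconis and Freedman(1984)]{DF}
P.~Diaconis and D.~Freedman.
Asymptotics of graphical projection pursuit.
\emph{Ann. Statist.} 12, 793--815, 1984.

\bibitem[Dwork and Roth(2014)]{DR}
C.~Dwork and A.~Roth.
The algorithmic foundations of differential privacy.
\emph{Found. Trends Theor. Comput. Sci.} 9, 211--407, 2014.

\bibitem[Fang et~al.(2018)]{fang}
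Y.~Fang, J.~Xu and L.~Yang.
Online bootstrap confidence intervals for the stochastic gradient descent estimator.
\emph{J. Mach. Learn. Res.} 19(78), 1--21, 2018.

\bibitem[Godichon-Baggioni(2016)]{godichon}
A.~Godichon-Baggioni.
$L^p$ and almost sure rates of convergence of averaged stochastic gradient algorithms: locally strongly convex objective.
arXiv:1609.05479, 2016.

\bibitem[Hall and Heyde(1980)]{HH}
P.~Hall and C.~C. Heyde.
\emph{Martingale Limit Theory and Its Application}.
Academic Press, 1980.

\bibitem[Hoeffding(1952)]{hoeffding}
W.~Hoeffding.
The large-sample power of tests based on permutations of observations.
\emph{Ann. Math. Statist.} 23, 169--192, 1952.

\bibitem[Jiang et~al.(2025)]{jiang}
L.~Jiang, A.~Roy, K.~Balasubramanian, D.~Davis, D.~Drusvyatskiy and S.~Na.
Online covariance estimation in nonsmooth stochastic approximation.
arXiv:2502.05305, 2025.

\bibitem[Pelletier(2000)]{pelletier}
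M.~Pelletier.
Asymptotic almost sure efficiency of averaged stochastic algorithms.
\emph{SIAM J. Control Optim.} 39, 49--72, 2000.

\bibitem[Polyak and Juditsky(1992)]{PJ}
B.~T. Polyak and A.~B. Juditsky.
Acceleration of stochastic approximation by averaging.
\emph{SIAM J. Control Optim.} 30, 838--855, 1992.

\bibitem[Robbins and Siegmund(1971)]{RS}
H.~Robbins and D.~Siegmund.
A convergence theorem for non negative almost supermartingales and some applications.
In \emph{Optimizing Methods in Statistics}, 233--257. Academic Press, 1971.

\bibitem[Ruppert(1988)]{ruppert}
D.~Ruppert.
Efficient estimations from a slowly convergent Robbins--Monro process.
Technical report, Cornell University, 1988.

\bibitem[Samsonov et~al.(2025)]{samsonov}
S.~Samsonov, M.~Sheshukova, E.~Moulines and A.~Naumov.
Statistical inference for linear stochastic approximation with Markovian noise.
arXiv:2505.19102, 2025.

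\bibitem[Singh et~al.(2023)]{singh}
R.~Singh, A.~Shukla and D.~Vats.
On the utility of equal batch sizes for inference in stochastic gradient descent.
arXiv:2303.07706, 2023.

\bibitem[Zhang and Xie(2026)]{ZX}
Y.~Zhang and Q.~Xie.
Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation.
arXiv:2609.09480, 2026.

\bibitem[Zhu et~al.(2023)]{zhu}
W.~Zhu, X.~Chen and W.~B. Wu.
Online covariance matrix estimation in stochastic gradient descent.
\emph{J. Amer. Statist. Assoc.} 118, 393--404, 2023.

\end{thebibliography}

\appendix

\section{Technical assumptions}\label{sec:ass}

Let $\{\mathcal F_i\}_{i\ge0}$ be a filtration and write $\E_i=\E[\,\cdot\,|\mathcal F_i]$.

\begin{cond}\label{ass}
There are positive constants $c',\mu,\rho,K$ and an exponent $\lambda\in(0,1]$ with the following properties.
\begin{enumerate}
\item There is a function $V:\R^d\to\R$ with Lipschitz gradient and $V(x)\ge c'\norm x^2$ for all $x$, such that $h(x)=\nabla V(x)^TR(\theta_\star+x)$ satisfies
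\[
h(x)>0\quad\text{for }x\ne0,\qquad h(x)\ge\mu V(x)\quad\text{for }\norm x\le\rho .
\]
\item For a symmetric positive definite matrix $G$, the remainder $r(x)=R(\theta_\star+x)-Gx$ satisfies $\norm{r(x)}\le K\norm x^{1+\lambda}$ for $\norm x\le\rho$.
\item The $\xi_i$ are martingale differences for $\{\mathcal F_i\}_{i\ge0}$, and
$\E_{i-1}\norm{\xi_i}^2+\norm{R(\theta_{i-1})}^2\le K(1+\norm{\theta_{i-1}}^2)$.
\item One can write $\xi_i=\xi_i(0)+\zeta_i$ with
\[
\E_{i-1}[\xi_i(0)\xi_i(0)^T]\topr S,\qquad \E_{i-1}\norm{\zeta_i}^2\le\delta(\theta_{i-1}),
\]
where $S$ is a constant matrix and $\delta(\theta)\to\delta(\theta_\star)=0$ as $\theta\to\theta_\star$.
\item $\E_{i-1}\norm{\xi_i}^4\le K$.
\end{enumerate}
\end{cond}

\begin{rem} ~\\
(a) Parts (1)--(4) are taken from Assumption~A.1 of \citet{DG}.
Part (5) is their Assumption~A.2(2), because $\operatorname{tr}((\xi\xi^T)^2)=\norm\xi^4$.
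The other four parts of their Assumption~A.2 are not needed.\\
(b) In \citet{DG}, the function $\delta$ is described only as continuous at the origin.
We read this as in \citet{PJ}, where the condition originates: $\delta$ tends to zero at the solution.
This is what makes $S$ the asymptotic covariance matrix of the $\xi_i$, and we use (4) for nothing else.
Without it the theorem is false, see Remark~\ref{rem:delta}.
\end{rem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

After a translation we have $\theta_\star=0$.
The assertion depends only on the joint distribution of iterates and multipliers, so we may take the multipliers independent of all $\mathcal F_i$.
For $M>0$ and a random vector $Z$, let
\[
A_M=\Big\{\sup_{i\ge0}\norm{\theta_i}\le M\Big\},\qquad
\norm Z_M=\big(\E[\norm Z^2\,\I_{A_M}]\big)^{1/2}.
\]
Constants may depend on $M$. We need two lemmas, which are proved in Appendix~\ref{sec:lemmas}.

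\begin{lemma}\label{lem:moment}
We have $\p(A_M)\to1$ as $M\to\infty$, and $\E[\norm{\theta_i}^4\,\I_{A_M}]\le C\eta_i^2$ for each $M$.
\end{lemma}

\begin{lemma}\label{lem:block}
For $0\le p<q$, the sum $D_{p,q}=\sum_{i=p+1}^q(G\theta_i+\xi_{i+1})$ satisfies
\[
\norm{D_{p,q}}_M\le C\big(q^{\gamma/2}+(q-p)q^{-\kappa/2}\big).
\]
\end{lemma}

Since $\p(A_M)\to1$, an order of magnitude that holds in $\norm\cdot_M$ for every $M$ also holds in probability.
In particular, $\theta_i\topr0$.

\medskip
\noindent{\bf Step 1: Reduction to a martingale.}
Put $N=ml$ and $w_i=\epsilon_{\lceil i/l\rceil}$.
By \eqref{window} we have $l,m\to\infty$ and $N/n\to1$. Definition \eqref{boot} gives
\begin{equation}\label{decomp}
\sqrt N\,G\bar\theta^\star
=-\frac1{\sqrt N}\sum_{i=1}^Nw_i\xi_{i+1}
+\frac1{\sqrt N}\sum_{j=1}^m\epsilon_jD_{(j-1)l,jl}
-\sqrt l\,G\bar\theta_n\cdot\frac1{\sqrt m}\sum_{j=1}^m\epsilon_j .
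\end{equation}
The multipliers are orthonormal and independent of $A_M$ and the $D_{p,q}$.
By Lemma~\ref{lem:block}, the second term therefore satisfies
\[
\Big\lVert\frac1{\sqrt N}\sum_{j=1}^m\epsilon_jD_{(j-1)l,jl}\Big\rVert_M^2
=\frac1N\sum_{j=1}^m\norm{D_{(j-1)l,jl}}_M^2
\le C\,\frac{n^\gamma}l+C\,\frac{l^{1-\kappa}}m\sum_{j=1}^mj^{-\kappa}\to0 .
\]
Indeed, the last summand is $O(\log(m)/m)$ if $\kappa=1$ and $O(l/n^\kappa)$ if $\kappa<1$.
The same lemma and $\E\norm{\sum_{i=1}^n\xi_{i+1}}^2\le Cn$ yield
\[
G\bar\theta_n=\frac1n\Big(D_{0,n}-\sum_{i=1}^n\xi_{i+1}\Big)=O_\p(n^{-\kappa/2}).
\]
Hence the third term in \eqref{decomp} is $O_\p(\sqrt{l/n^\kappa})=o_\p(1)$.

\medskip
\noindent{\bf Step 2: The unconditional limit.}
The first term in \eqref{decomp} is a sum of martingale differences for the filtration $\mathcal G_i=\sigma(\mathcal F_{i+1},\epsilon_1,\epsilon_2,\ldots)$.
Let $S_i=\E_i[\xi_{i+1}\xi_{i+1}^T]$.
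From $\theta_i\topr0$, Assumption~\ref{ass}(4) and the conditional Cauchy--Schwarz inequality we get $S_i\topr S$.
The $S_i$ are uniformly bounded by Assumption~\ref{ass}(5), so $\E[w_i^2\norm{S_i-S}]=\E\norm{S_i-S}\to0$.
By the law of large numbers, the conditional second and fourth moments now satisfy
\begin{align*}
\frac1N\sum_{i=1}^Nw_i^2S_i&=\Big(\frac1m\sum_{j=1}^m\epsilon_j^2\Big)S+o_\p(1)\topr S,\\
\frac1{N^2}\sum_{i=1}^Nw_i^4\,\E_i\norm{\xi_{i+1}}^4&\le\frac Kl\Big(\frac1m\sum_{j=1}^m\epsilon_j^2\Big)^2\topr0 .
\end{align*}
By \eqref{mclt} and the Cram\'er--Wold device, the first term in \eqref{decomp} converges in distribution to $N(0,S)$.
Together with Step~1 this shows that, unconditionally,
\begin{equation}\label{uncond}
T_n:=\sqrt n\,\bar\theta^\star\tod N(0,\Sigma)\qquad\text{for every multiplier distribution.}
\end{equation}

\medskip
\noindent{\bf Step 3: The conditional limit.}
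Let $\varphi_n(t)=\E[\exp(\mathrm i\,t^TT_n)\,|\,\theta_1,\ldots,\theta_n]$ and $\varphi(t)=\exp(-t^T\Sigma t/2)$.
Compute $T_n'$ from the same iterates and an independent copy $\{\epsilon_j'\}$ of the multipliers.
Then $(T_n-T_n')/\sqrt2$ is the statistic that belongs to the multipliers $(\epsilon_j-\epsilon_j')/\sqrt2$.
Two applications of \eqref{uncond} give
\[
\E\varphi_n(t)\to\varphi(t),\qquad
\E|\varphi_n(t)|^2=\E\exp\big(\mathrm i\,t^T(T_n-T_n')\big)\to\varphi(\sqrt2\,t)=\varphi(t)^2 .
\]
Thus $\E|\varphi_n(t)-\varphi(t)|^2\to0$ for every $t$.
By Fourier inversion and dominated convergence, $\E[f(T_n)|\theta_1,\ldots,\theta_n]\to\int f\,dN(0,\Sigma)$ in $L^1$ for every smooth $f$ with compact support.
Countably many such $f$ determine weak convergence, and the theorem follows.
\qed

\section{Proofs of Lemma \ref{lem:moment} and Lemma \ref{lem:block}}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:moment}}\label{sec:moment}

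Since $R(0)=0$, we have $0\le\mu V(0)\le h(0)=0$.
So $0$ minimizes $V$, and $\norm{\nabla V(x)}^2\le C\norm x^2\le CV(x)$.
Write $V_i=V(\theta_i)$ and $g_i=R(\theta_{i-1})+\xi_i$.
As $\nabla V$ is Lipschitz,
\begin{equation}\label{taylor}
\big|V_i-V_{i-1}+\eta_i\nabla V(\theta_{i-1})^Tg_i\big|\le C\eta_i^2\norm{g_i}^2 .
\end{equation}
By Assumption~\ref{ass}(3), there is therefore a constant $C_0$ with
\begin{equation}\label{drift}
\E_{i-1}[V_i-V_{i-1}]\le-\eta_ih(\theta_{i-1})+C_0\eta_i^2(1+V_{i-1}).
\end{equation}
Because $h\ge0$, the sequence $(1+V_i)/\prod_{k\le i}(1+C_0\eta_k^2)$ is a nonnegative supermartingale, and hence almost surely bounded.
The product converges since $\gamma>1/2$.
Thus $\sup_i\norm{\theta_i}<\infty$ almost surely, which is the first assertion.

Now fix $M$.
The function $h/V$ is continuous and positive away from $0$, and at least $\mu$ near $0$.
So $h\ge aV$ on $\{\norm x\le M\}$ for some $a>0$.
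On the event $\{\norm{\theta_{i-1}}\le M\}$ we have $V_{i-1}\le C$ and $\E_{i-1}\norm{g_i}^4\le C$, and \eqref{drift} and \eqref{taylor} give
\begin{align*}
\E_{i-1}V_i^2&=V_{i-1}^2+2V_{i-1}\E_{i-1}[V_i-V_{i-1}]+\E_{i-1}[(V_i-V_{i-1})^2]\\
&\le(1-2a\eta_i)V_{i-1}^2+C\eta_i^2V_{i-1}+C\eta_i^4
\le(1-a\eta_i)V_{i-1}^2+C\eta_i^3 .
\end{align*}
The last step uses $C\eta^2v\le a\eta v^2+C^2\eta^3/(4a)$.
Let $u_i=\eta_i^{-2}\,\E[V_i^2\,\I_{\{\max_{k\le i}\norm{\theta_k}\le M\}}]$, which is finite.
The indicators decrease in $i$, and $(\eta_{i-1}/\eta_i)^2=1+o(\eta_i)$ since $\gamma<1$.
For all large $i$ it follows that
\[
u_i\le(1-a\eta_i/2)\,u_{i-1}+C\eta_i\le\max\{u_{i-1},\,2C/a\}.
\]
Hence $u_i$ is bounded, and $\norm{\theta_i}^4\le CV_i^2$ gives the second assertion.
\qed

\subsection{Proof of Lemma \ref{lem:block}}

Dividing step $i+1$ of \eqref{sgd} by $\eta_{i+1}$ yields
\begin{equation}\label{telescope}
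G\theta_i+\xi_{i+1}
=\Big(\frac{\theta_i}{\eta_i}-\frac{\theta_{i+1}}{\eta_{i+1}}\Big)
+\Big(\frac1{\eta_{i+1}}-\frac1{\eta_i}\Big)\theta_i-r(\theta_i).
\end{equation}
By Assumption~\ref{ass}(2) and the continuity of $R$, we have $\norm{r(x)}\le C\norm x^{1+\lambda}$ for $\norm x\le M$.
Since $2(1+\lambda)\le4$, Lemma~\ref{lem:moment} and Jensen's inequality give
\[
\norm{\theta_i}_M\le Ci^{-\gamma/2},\qquad\norm{r(\theta_i)}_M\le Ci^{-\gamma(1+\lambda)/2}.
\]
Sum \eqref{telescope} over $p<i\le q$.
The first term telescopes and contributes at most $Cq^{\gamma/2}$ to $\norm{D_{p,q}}_M$.
The other two are bounded in $\norm\cdot_M$ by $Ci^{\gamma/2-1}+Ci^{-\gamma(1+\lambda)/2}\le Ci^{-\kappa/2}$.
As this bound decreases in $i$,
\[
\sum_{i=p+1}^qi^{-\kappa/2}\le\frac{q-p}q\sum_{i=1}^qi^{-\kappa/2}\le2(q-p)q^{-\kappa/2},
\]
which proves the lemma.
\qed

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

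We add to a linear gradient a nonnegative perturbation.
It biases early iterates more than late ones, and the bootstrap mistakes this trend for variance.

\medskip
\noindent{\bf The example.}
Let $c=1$, $\theta_0=\theta_\star=0$ and
\[
R(x)=x+r(x),\qquad r(x)=\min\{b|x|^{1+\lambda},|x|/4\},
\]
where $b>0$ is chosen at the end.
Since $r$ is $\frac12$-Lipschitz, $R$ is the derivative of a convex function.
Take $g(X_i,\theta)=R(\theta)+X_i$ with i.i.d.\ bounded symmetric $X_i$, and privatize by adding Laplace noise.
Scale both so that the errors $\xi_i$ have variance $1$.
They are then i.i.d.\ and symmetric, and all their moments are finite.

Assumption~\ref{ass} holds with $V(x)=x^2$, $G=S=1$ and $\zeta_i=0$, and so do Assumptions A.1 and A.2(1),(2),(4) of \citet{DG}.
Their A.2(3) asks that the average of the absolute cubes of the normalized block sums of the $\xi_i$ converge in probability to a constant.
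This follows from the central limit theorem and Chebyshev's inequality, since these sums are i.i.d.\ with bounded sixth moments.
Their A.2(5) asks that $v_k\ge\eta_k/2$ for some $k\ge2^{1/\gamma}$, where $v_1=1$ and $v_k=\eta_k^2+(1-\eta_k)^2v_{k-1}$.
By induction, $v_k\ge\eta_k^2+(1-2\eta_k)\eta_k/2=\eta_k/2$ for all $k$.

\medskip
\noindent{\bf The size of the bias.}
The constants $C,p,\alpha,\tau$ below do not depend on $b$, although the meaning of ``large'' may.
Write $\theta_i=y_i-\eta_i\xi_i$ with $y_i=\theta_{i-1}-\eta_iR(\theta_{i-1})$.
From $3/4\le R(x)/x\le5/4$ and $\eta_i\le1$ we get $(1-3\eta_i)_+\theta_{i-1}^2\le y_i^2\le(1-\eta_i/2)\theta_{i-1}^2$. Therefore
\begin{align*}
\E\theta_i^2&\ge(1-3\eta_i)_+\,\E\theta_{i-1}^2+\eta_i^2,\\
\E\theta_i^4&=\E y_i^4+6\eta_i^2\,\E y_i^2+\eta_i^4\,\E\xi_1^4\le(1-\eta_i/4)\,\E\theta_{i-1}^4+C\eta_i^3 .
\end{align*}
The first line gives $\E\theta_i^2\ge\eta_i/3$ by induction.
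The second gives $\E\theta_i^4\le C\eta_i^2$, as at the end of Section~\ref{sec:moment}.
The Paley--Zygmund inequality, $\p(Y\ge\E Y/2)\ge(\E Y)^2/(4\E Y^2)$ for $Y\ge0$, now shows that $\p(\theta_i^2\ge\eta_i/6)\ge p$ for some $p>0$ and all $i\ge1$. Define
\[
Z_k=\frac{k^{\kappa/2}}{bk}\sum_{i=1}^kr(\theta_i)\ge0 .
\]
Minkowski's inequality gives $\E Z_k^2\le C$.
If $k$ is large, $i\le k$ and $\theta_i^2\ge\eta_i/6$, then $r(\theta_i)\ge r(\sqrt{\eta_k/6})\ge bk^{-\kappa/2}/6$.
Hence $\E Z_k\ge p/6$ for large $k$.
By the inequalities of Paley--Zygmund and Markov, there is an $\alpha\in(0,1/2)$ such that
\begin{equation}\label{Z}
\p(Z_k\ge2\alpha)\ge2\alpha,\qquad\p(Z_k>1/\alpha)\le\alpha\qquad\text{for large }k.
\end{equation}
Summing \eqref{telescope} gives $\bar\theta_k=-bk^{-\kappa/2}Z_k+O_\p(k^{-1/2})$.
Take $\tau=\alpha^{4/\kappa}$ and $k=l\lceil\tau m\rceil$, so that $(n/k)^{\kappa/2}\to\alpha^{-2}$. Since $\kappa<1$,
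\[
n^{\kappa/2}(\bar\theta_n-\bar\theta_k)=b\,(\alpha^{-2}Z_k-Z_n)+o_\p(1).
\]
By \eqref{Z}, we have $\alpha^{-2}Z_k-Z_n\ge1/\alpha>2$ with probability at least $\alpha$.
So the event $B_n=\{\bar\theta_n-\bar\theta_k\ge bn^{-\kappa/2}\}$ has probability at least $\alpha/2$ for large $n$.

\medskip
\noindent{\bf Failure of the bootstrap.}
Let $\bar\theta_{(j)}$ be the mean of block $j$.
By Jensen's inequality for the first $\lceil\tau m\rceil$ blocks, the conditional variance of $\sqrt n\,\bar\theta^\star$ satisfies
\[
\sigma_n^2=\frac n{m^2}\sum_{j=1}^m(\bar\theta_{(j)}-\bar\theta_n)^2
\ge\tau l\,(\bar\theta_k-\bar\theta_n)^2\ge\tau b^2\,\frac l{n^\kappa}\qquad\text{on }B_n.
\]
Choose $b$ so that the right-hand side is at least $8$ for infinitely many $n$.
For multipliers uniform on $\{-1,1\}$, the conditional fourth moment is at most $3\sigma_n^4$.
For these $n$, the Paley--Zygmund inequality gives
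\[
\p\big(|\sqrt n\,\bar\theta^\star|\ge2\,\big|\,\theta_1,\ldots,\theta_n\big)\ge1/12\qquad\text{on }B_n .
\]
The claimed limit $N(0,1)$ gives mass less than $1/20$ to $\{|x|\ge2\}$, so the conclusion of Theorem~\ref{thm:main} fails.
\qed

\begin{rem}\label{rem:delta}
Continuity of $\delta$ alone would not suffice in Assumption~\ref{ass}(4).
Let $d=2$, $R(\theta)=\theta$, $c=1$ and $\theta_0=0$, and let $F\subset\R$ be the countable field generated by the $\eta_i$.
All signs below are independent and fair.
Let $\xi_1$ be an equal mixture of $(\pm1,\pm7)$ and the uniform distribution on the centered rectangle with the same covariance matrix.
For $i\ge2$, let $\xi_i=(\pm1,\pm7)$ if $\theta_{i-1}\in F^2$, and $\xi_i=(\pm7,\pm1)$ otherwise.
The event $\{\theta_i\in F^2\}$ is the same for all $i\ge1$ and has probability $1/2$, so $\E[\xi_i\xi_i^T]=25I$ for $i\ge2$.
The conditions of \citet{DG}, read literally, hold with $S=25I$, $\xi_i(0)=(\pm5,\pm5)$ and a constant $\delta$.
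But Theorem~\ref{thm:main}, applied on this event and on its complement, shows that the bootstrap limit has covariance matrix $\operatorname{diag}(1,49)$ or $\operatorname{diag}(49,1)$.
\end{rem}

\end{document}
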